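# A Superpolynomial Lower Bound for Descending Price Auctions with Anonymous Per-Click Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Abernethy, Schoenebeck and Subramanian gave a descending price auction that reaches the maximum market-clearing price vector (MCP) of a unit-demand market with $m$ goods in at most $m^2$ rounds. This work establishes two limits of that result. Both concern auctions that post one price per good, learn private values only from demand, and move the prices along a straight line in each round, at arbitrary speeds.

First, no polynomial bound survives when prices are charged per click. We construct sponsored search markets with at most $m$ slots, public click rates in $[1-1/m,1]$, and a single unknown number. On them every descending auction, even a randomized one, needs $m^{(1/4-o(1))\log_2 m}$ rounds to reach any MCP with constant probability. The same bound holds for ascending auctions if buyers may be ineligible for some slots.

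Second, in the original quasi-linear model, every deterministic descending auction that always returns the maximum MCP needs $\binom m2$ rounds in the worst case. The auction of Su et al. never needs more.

## 1 Introduction

Online advertising is a leading application of matching markets. A platform has several slots, each advertiser wants one of them, and prices decide who gets which. The classical sponsored search model assumes that all advertisers rank the slots in the same order. This is hard to defend when a page carries text, images and video, since the format that draws the most clicks depends on the advertiser.

With this motivation, Su, Abernethy, Schoenebeck and Subramanian [1] extended the Dutch auction to general unit-demand markets. Their auction repeatedly lowers the prices of the *maximally skewed set* of goods until a new buyer wants one of them. It reaches the maximum MCP in at most $m^2$ rounds, whatever the valuations. One may ask whether a better rule would save rounds, and how far beyond this model a polynomial bound extends.

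The second question already arises in the motivating application. The analysis in [1] assumes quasi-linear payoffs, so that a price cut is worth the same to every buyer. This is true of a price per impression. Slots are often sold per click, however, and a cut in the price per click is worth more to an advertiser who gets more clicks. If each click rate is an advertiser factor times a slot factor, a change of units removes the difference. But that assumption brings back the common ranking of the slots.

It is natural to hope that lowering different prices at different speeds would repair the auction. We show that no choice of speeds gives a polynomial number of rounds.

### 1.1 Our contribution

We consider auctions that post one price per good, see only the buyers' demand, and follow one line segment of price vectors per round. The auctioneer has unlimited memory and computing power, and may interrupt a round at any moment.

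The main result, Theorem 1, is a lower bound of $m^{(1/4-o(1))\log_2 m}$ rounds for descending auctions with per-click prices. It holds even if the auction is randomized, may end at any MCP, and need only succeed with constant probability. All input numbers have $O(\log^2 m)$ bits, so a weakly polynomial bound is excluded too. Theorem 2 gives the same bound for ascending auctions, in markets where some buyers are eligible for only some slots.

In the markets of Theorem 1 the auctioneer knows everything except the value $\theta$ of the two weakest buyers. To discover $\theta$ she must lower some slot to that price, and she cannot raise it again. She must therefore use a slot that is cheapest in equilibrium. We arrange that the cheapest slots change superpolynomially often as $\theta$ varies.

Theorem 3 answers the first question for deterministic auctions. With quasi-linear payoffs, the optimal worst-case number of rounds for reaching the maximum MCP is exactly $\binom m2$, and the auction of [1] attains it.

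## 2 Related Work

The ascending auction for unit-demand buyers is due to Demange, Gale and Sotomayor [2]. Murota, Shioura and Yang [3] count the iterations of auctions with unit price steps exactly, and Shioura [4] gives upper bounds for long steps. Machol and Wien [5] give hard instances for the Hungarian method. These results concern particular update rules, whereas Theorem 3 allows any direction and step length. Blumrosen and Nisan [6] use the irreversibility of monotone prices to prove limits on combinatorial auctions, and we use it in the same spirit.

Beyond quasi-linear payoffs, Quinzii [7] and Gale [8] proved that equilibria exist, and Alkan and Gale [9] gave a finite ascending procedure for piecewise linear utilities. Dütting, Henzinger and Weber [10] report a polynomial-time mechanism for such utilities. Arunachaleswaran, Barman and Rathi [11] give an approximation scheme that walks down a chain of polytopes of envy-free prices. These two papers take the utility functions as input, while our bounds concern auctions that see only demand.

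The closest lower bound we know is Example 1 of Alaei, Jain and Malekian [12]. There the demand in an ascending auction changes infinitely often, but the oscillation is written into one buyer's utility by trigonometric functions. In our markets every utility is linear and has a short description.

Our starting point is Carstensen's theorem [13] that a parametric shortest path can change $n^{\Omega(\log n)}$ times. Mulmuley and Shah [14] simplified her construction and transferred it to matchings; Gajjar and Radhakrishnan [15] give a detailed account. Lemma 1 is a closed-form variant of that construction, and its use of a running height to couple digits comes from these papers. The variant needs two recursive copies instead of three, and $O(\log^2 n)$-bit numbers instead of $O(\log^3 n)$.

Many changes of the matching do not by themselves force many rounds, because an auction need not clear the market on its way down. The further step here is to turn them into an oscillation of prices that every MCP shares.

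## 3 Preliminaries and Problem Formulation

**Matching Market.** Each buyer wants at most one good. Under a price vector $P$, buyer $i$ gets payoff $U_{ij}$ from good $j$, and her *best payoff* is $U_i^*=\max\{0,\max_j U_{ij}\}$. She *prefers* $j$ if $U_{ij}=U_i^*$. These pairs are the edges of the *preference graph*. A vector $P\ge0$ is an *MCP* if some matching in this graph covers every buyer with $U_i^*>0$ and every good with $P_j>0$.

A *quasi-linear market* has $m$ buyers, $m$ goods, and payoffs $U_{ij}=v_{ij}-P_j$ with $v_{ij}\ge0$. Here $P\ge 0$ is an MCP exactly when the preference graph has a perfect matching, and there is a coordinatewise maximum MCP [16].

**Per-Click Prices.** In a *per-click market* the goods are called slots, and
$$U_{ij}=c_{ij}(w_i-P_j).$$
The click rates $c_{ij}>0$ are public, and $w_i$ is the buyer's value per click. Such a market always has an MCP [7, 8]. In Theorem 2 only, a buyer may be publicly *ineligible* for a slot, meaning that she never demands it.

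**Auctions and Rounds.** The *demand report* at $P$ consists of the preference graph and the set of buyers with $U_i^*=0$.

**Definition 1.** A *descending auction* starts from a price vector determined by the public data. In each round the auctioneer names a vector $Q\le P$, and the prices travel along the segment from the current vector $P$ to $Q$. She sees the demand report at every point and may end the round at any point. All her decisions, including when to stop the auction, depend only on the public data and the reports up to the present moment.

An *ascending auction* has $Q\ge P$ instead. A *randomized* auction is a distribution over deterministic ones.

In particular, the runs of a deterministic auction on two markets with the same public data follow the same price path up to and including the first point at which the reports differ. An auction that jumps between price vectors is a special case, as it ignores the intermediate reports.

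## 4 Design of the Hard Markets

We first build a network whose cheapest path changes its endpoint very often. We then turn each copy of the network into a group of buyers who together act like one buyer with a rapidly changing taste. All proofs are in the Appendix.

### 4.1 A Network That Counts

**Definition 2.** A *network* is a layered directed graph in which every vertex is reachable from a single source. Each vertex $x$ has a value $w_x\in\{2,3\}$, and each arc $(x,y)$ has a nonnegative integer length $a_{xy}$. Each vertex of the last layer has value $2$ and an integer *label*. A *full path* runs from the source to the last layer. At *level* $\theta$, the arc $(x,y)$ costs $(w_x-\theta)a_{xy}$.

**Lemma 1.** *Let $d\ge2$ and $q=d2^d$. There are a network with $n\le 2^{d+1}dq$ vertices and rational levels*
$$1=\theta_0>\theta_1>\dots>\theta_{q^d-1}>\tfrac12$$
*with the following property. At level $\theta_k$, the cheapest full path ends at a label congruent to $k$ modulo $d$, and every other full path costs at least $2$ more. All lengths and levels have $O(d^2)$ bits.*

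### 4.2 From Paths to Buyers

Given a large $m$, let $d$ be the largest integer with $4d^34^d\le m$, and take the network of Lemma 1. Then $2dn\le m$ and $d=(\frac12-o(1))\log_2m$.

The construction has two parameters, chosen in Section 5. One is a number $g$ of copies of the network. The other is a penalty $\chi(h,\kappa)\in\{0,1\}$ that depends only on whether $h\equiv\kappa\pmod d$. Let $W$ be the total arc length of the network, and put
$$R=g(3W+2)+1,\qquad \Gamma=2(g+1)R,\qquad \varepsilon=\frac1{12m\Gamma^2}.$$

**Slots.** Each copy has an *inner slot* for every vertex other than the source. There are also *terminal slots*, shared by all copies and divided into classes $0,\dots,d-1$. We write $\chi(h,j)$ for $\chi(h,\kappa)$ when terminal slot $j$ is in class $\kappa$. There will be at least $g$ terminal slots and at most $m$ slots in all.

**Buyers.** Each copy has a *network buyer* with value $w_x$ for every vertex $x$. Her click rate on slot $j$ is $1-\varepsilon a_{xj}$, where the *loss* $a_{xj}$ is as follows.

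| Slot $j$ | Loss $a_{xj}$ |
|---|---|
| The slot of $x$ in her copy | $0$ |
| The slot of $y$ in her copy, where $(x,y)$ is an arc | $a_{xy}$ |
| A terminal slot, if $x$ is in the last layer and has label $h$ | $R+\chi(h,j)$ |
| Any other slot | $\Gamma$ |

A copy has one more buyer than it has inner slots. Its source buyer displaces a second buyer, who displaces a third, and so on until someone takes a terminal slot. When all prices are close to $\theta_k$, this chain follows the cheapest path, and the end of that path decides which classes the copy likes.

**Lemma 2.** *Suppose $|P_j-\theta_k|\le3\varepsilon\Gamma$ for every slot $j$. Suppose the network buyers hold distinct preferred slots, and any inner slot that they do not hold has the lowest price in the market. Then each copy holds exactly its own inner slots and one terminal slot $j_0$. Moreover, $P_j>P_{j_0}$ whenever*

1. *$j$ is an inner slot of that copy, or*
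2. *$j$ is a terminal slot with $\chi(k,j)<\chi(k,j_0)$.*

## 5 Prices Attained and Number of Rounds

### 5.1 Descending Auctions with Per-Click Prices

Take two slots per class and $g=2d-1$ copies. Let $\chi(h,\kappa)=1$ exactly when $h\equiv\kappa\pmod d$. There are $(2d-1)n+1\le m$ slots, one more than the number of network buyers.

The market $\mathcal D_k$ adds two *marginal buyers*, each with value $\theta_k$ and click rate $1$ on every slot. Only their value depends on $k$.

**Lemma 3.** *In every MCP of $\mathcal D_k$ the lowest price equals $\theta_k$, and only terminal slots of class $k \bmod d$ have this price.*

The auctioneer has to test the levels from the top down, and each test calls for a different class than the one before. This gives the main result.

**Theorem 1.** *For every sufficiently large $m$ there are a number $T=m^{(1/4-o(1))\log_2m}$ and a finite family of per-click markets with at most $m$ slots such that:*

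1. *The markets share their click rates, which lie in $[1-1/m,1]$. They differ only in the common value of two buyers. All numbers have $O(\log^2m)$ bits.*
2. *On a uniformly random member of the family, every randomized descending auction ends at an MCP within $T$ rounds with probability $O(1/\log m)$.*

The proof uses the straightness of a round only to bound how often the cheapest slot changes during it. So the result also holds for continuous curved rounds in which the cheapest slot changes polynomially often.

The way prices are quoted is essential. Priced per impression, the same markets are quasi-linear with $v_{ij}=c_{ij}w_i$ and one dummy slot, and the auction of [1] clears them in $O(m^2)$ rounds.

### 5.2 Ascending Auctions with Per-Click Prices

An ascending auction can discover $\theta_k$ in $\mathcal D_k$ by raising all prices together. To prevent this, we tie each marginal buyer to one class.

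Take three slots per class and $g=d+1$ copies. Let $\chi(h,\kappa)=0$ exactly when $h\equiv\kappa\pmod d$. There are $(d+1)n+2d-1\le m$ slots. The market $\mathcal A_k$ adds two marginal buyers per class. They have value $\theta_k$ and click rate $1$ on their class, and are ineligible elsewhere.

**Lemma 4.** *In every MCP of $\mathcal A_k$ the highest price of a terminal slot equals $\theta_k$. Among the terminal slots, only those of class $k\bmod d$ have this price.*

**Theorem 2.** *If buyers may be ineligible for some slots, Theorem 1 also holds for ascending auctions.*

### 5.3 The Exact Number of Rounds in Quasi-Linear Markets

We now return to the model of [1]. As there, the auction starts at $P^0_j=\max_i v_{ij}$, which we treat as public.

For a set $S$ of goods, let $N(S)$ be the set of buyers who prefer some good in $S$. While there is no perfect matching, the *skewed-set auction* picks the nonempty set $S$ of greatest skewness $|S|-|N(S)|+1/|S|$. It lowers the prices in $S$ equally until $N(S)$ grows. It returns the maximum MCP [1, Theorem 2], and the skewness of the chosen set strictly decreases from round to round [1, Lemma 3].

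At the maximum MCP, a buyer with a positive payoff prefers at least two goods [1, Theorem 1]. An auctioneer never knows whether the market is about to clear, so she must maintain this property throughout.

**Lemma 5.** *Suppose a deterministic descending auction ends at the maximum MCP of every quasi-linear market with $m$ goods. Then at every moment of every run, each buyer with a positive best payoff prefers at least two goods.*

We use this to end a round each time a buyer first wants a good. An adversary can also ensure that each good is wanted by buyers $1,2,3,\dots$ in that order, so that many such events must precede a perfect matching.

**Theorem 3.** *Every deterministic descending auction that ends at the maximum MCP of every quasi-linear market with $m$ goods uses at least $\binom m2$ rounds on some such market. The skewed-set auction always uses at most $\binom m2$ rounds.*

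## 6 Conclusions and Future Work

Among deterministic descending auctions for the maximum MCP, the skewed-set auction has the optimal worst-case number of rounds. Its polynomial bound has no counterpart for anonymous per-click prices, even when the click rates are nearly equal.

Two questions remain. First, we have no upper bound matching Theorem 1, and other per-click markets may need more rounds. Second, the adversary of Theorem 3 adapts to the auctioneer's choices, so the theorem does not cover randomized auctions with anonymous prices.

## A Appendix-Proofs

### A.1 Proof of Lemma 1

**Walks.** Let $L=2^d-1$. Write each step $t\in\{1,\dots,L\}$ as $2^{\ell(t)}$ times an odd number, and call $\ell(t)$ its *type*. Give the steps of each type alternating signs $\sigma_t=+1,-1,+1,\dots$ from left to right. A *walk* is a sequence $r\in\{0,\dots,q-1\}^L$ whose heights $h_t=\sum_{s\le t}\sigma_sr_s$ all lie in $[0,d(q-1)]$.

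For $0\le k<q^d$, let $k_0,\dots,k_{d-1}$ be the base-$q$ digits of $k$, most significant first. Define $r^k_t=k_{\ell(t)}$, with heights $h^k_t$. Type $\ell$ contributes $0$ or $k_\ell$ to each height, so $r^k$ is a walk. Type $d-1$ occurs once, and every other type occurs an even number of times. Hence $h_L^k=k_{d-1}$, which is congruent to $k$ modulo $d$ because $d$ divides $q$.

**Costs.** Put $M=24dq$ and
$$\tau_\ell=(4q)^{d-1-\ell},\qquad \lambda_k=\sum_\ell k_\ell\tau_\ell,\qquad C_t=M^{d-\ell(t)}.$$
Let $E_t=\sigma_tC_t$ for $1\le t\le L$, and let $E_0=E_{2^d}=0$. For a step $t$ of type $\ell$, put
$$B_t=\tau_\ell\,(E_{t-2^\ell}-E_{t+2^\ell}).$$
Define
$$F(r,\lambda)=\sum_{t=1}^L\Big[C_t\big(\tau_{\ell(t)}r_t^2-2\lambda r_t\big)+2B_th_{t-1}r_t\Big].$$
We claim that
$$F(r,\lambda_k)\ge F(r^k,\lambda_k)+2\quad\text{for every walk } r\ne r^k. \tag{1}$$

Let $\Delta=r-r^k$. We have
$$h_{t-1}r_t-h^k_{t-1}r^k_t=h_{t-1}\Delta_t+r^k_t\sum_{s<t}\sigma_s\Delta_s.$$
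Therefore
$$F(r,\lambda_k)-F(r^k,\lambda_k)=\sum_s\big(C_s\tau_{\ell(s)}\Delta_s^2+2\Delta_sX_s\big),$$
where
$$X_s=C_s\big(\tau_{\ell(s)}k_{\ell(s)}-\lambda_k\big)+\sigma_s\sum_{t>s}B_tr^k_t+B_sh_{s-1}.$$

Fix $s$ and write $H=C_s\tau_{\ell(s)}$. The sum of $B_t$ over the steps $t>s$ of a given type $\ell$ telescopes to $\tau_\ell E_{s'}$, where $s'$ is a multiple of $2^{\ell+1}$ in $[0,2^d]$. We bound $X_s$ in three parts.

- If $\ell<\ell(s)$, the first such step is $s+2^\ell$, so $s'=s$. Type $\ell$ then contributes $C_s\tau_\ell k_\ell$ to $X_s$. These contributions and the first term of $X_s$ add up to $-C_s\sum_{\ell>\ell(s)}k_\ell\tau_\ell$. This has absolute value at most $H(q-1)/(4q-1)\le H/4$.
- If $\ell\ge\ell(s)$, then $|E_{s'}|\le C_s/M$ and $\tau_\ell\le\tau_{\ell(s)}$. These types together contribute at most $dqH/M$ in absolute value.
- Both $s\pm2^{\ell(s)}$ are multiples of $2^{\ell(s)+1}$, so $|B_s|\le2H/M$. Hence $|B_sh_{s-1}|\le2dqH/M$.

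Thus $|X_s|\le 3H/8$. Since $\Delta_s$ is an integer, the term for $s$ is at least $H|\Delta_s|/4$. As $H\ge M\ge8$, this proves (1).

**The network.** Let $\Lambda=(4q)^d$, so that $0=\lambda_0<\lambda_1<\dots<\Lambda/4$. The source is $(0,0)$. For $1\le t\le L$ and each allowed height $h$, create vertices $(t,h)^-$ and $(t,h)$. Vertices with a minus sign have value $3$, and the others have value $2$. The label of $(L,h)$ is $h$. The arcs are:

- $(t-1,h)\to(t,h+\sigma_t\rho)^-$ for $0\le\rho<q$, whenever the new height is allowed, with length $C_t\tau_{\ell(t)}\rho^2+2B_th\rho-8\Lambda C_t\rho$;
- $(t,h)^-\to(t,h)$, with length $4\Lambda(E_t-E_{t+1})h$.

Delete the unreachable vertices. At most $1+2Ldq\le2^{d+1}dq$ vertices remain, and full paths correspond to walks.

For a walk $r$, put $Y=\sum_tC_tr_t$. Summation by parts gives $Y=\sum_t(E_t-E_{t+1})h_t$. So at level $\theta$ the corresponding path costs
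$$(2-\theta)\big(F(r,0)-8\Lambda Y\big)+(3-\theta)\,4\Lambda Y=(2-\theta)\,F\!\Big(r,\ \frac{2\Lambda(1-\theta)}{2-\theta}\Big).$$

Set $\theta_k=(2\Lambda-2\lambda_k)/(2\Lambda-\lambda_k)$. These levels decrease strictly from $1$ and exceed $1/2$. At level $\theta_k$ the path costs $(2-\theta_k)F(r,\lambda_k)$, so (1) gives the required gap.

Finally, add one constant to all lengths to make them nonnegative. This changes the cost of every full path by the same amount. All numbers have $O(d\log(dq))=O(d^2)$ bits. ∎

### A.2 Proof of Lemma 2

Let $\mu(i)$ be the slot held by network buyer $i$. Put
$$z_i=w_i-\theta_k\in[1,3],\qquad z=2-\theta_k\in[1,2],\qquad \pi_j=(P_j-\theta_k)/\varepsilon.$$
Then $|\pi_j|\le3\Gamma$, and
$$U_{ij}=z_i-\varepsilon\big(z_ia_{ij}+\pi_j-\varepsilon a_{ij}\pi_j\big),\qquad |\varepsilon a_{ij}\pi_j|\le\frac1{4m}.$$

There are at most $m$ network buyers, and each prefers her slot. So for any set $X$ of them and any map $\mu'$ from $X$ to slots, injective or not,
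$$\sum_{i\in X}\big(z_ia_{i\mu(i)}+\pi_{\mu(i)}\big)\le\sum_{i\in X}\big(z_ia_{i\mu'(i)}+\pi_{\mu'(i)}\big)+\frac12. \tag{2}$$
Call $z_ia_{ij}$ the *weighted loss* of a pair.

Consider a path from the source to a vertex $y$ in one copy. *Shifting* along it gives each buyer on the path, except $y$, the slot of her successor, and gives each buyer off the path her own slot. This uses every inner slot of the copy once and leaves only buyer $y$ unassigned. Its weighted loss is the cost of the path, which is at most $3W$.

**Each copy holds one terminal slot.** Let $e$ be the number of inner slots that no network buyer holds. By counting, the network buyers hold $g+e$ terminal slots. Define $\mu'$ by shifting along a full path in every copy and giving the $g$ remaining buyers distinct terminal slots held under $\mu$.

The map $\mu'$ replaces $e$ terminal slots by slots of the lowest price, so its total price is at most that of $\mu$. By (2), the weighted loss of $\mu$ is at most
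$$g\big(3W+z(R+1)\big)+\tfrac12<(g+1)zR\le\Gamma.$$
Hence $\mu$ uses no pair of loss $\Gamma$, and it uses at most $g$ terminal slots. So $e=0$, and each copy holds its own inner slots and exactly one terminal slot.

**Price comparisons.** Fix a copy, and let $j_0$ be its terminal slot. The source buyer holds the slot of a successor. That successor must in turn hold the slot of one of her successors, and so on. This traces a full path whose last buyer holds $j_0$.

Let $f$ be the cost of the cheapest full path. That path ends at a label congruent to $k$, and any other full path costs at least $f+2\ge f+z$. Since losses are nonnegative, the weighted loss of the copy is at least $f+z(R+\chi(k,j_0))$.

We now apply (2) to this copy in two ways. Each time, one occurrence of every inner slot's price cancels.

If $j$ is an inner slot, shift along a path to its vertex, and send the remaining buyer to slot $j$ as well. This gives
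$$zR+\pi_{j_0}\le3W+\pi_j+\tfrac12,$$
so $\pi_j>\pi_{j_0}$.

If $j$ is a terminal slot, shift along the cheapest full path, and send the remaining buyer to $j$. This gives
$$z\chi(k,j_0)+\pi_{j_0}\le z\chi(k,j)+\pi_j+\tfrac12.$$
So $\pi_j>\pi_{j_0}$ when $\chi(k,j)<\chi(k,j_0)$. ∎

### A.3 Proof of Lemma 3

Let $P$ be an MCP, fix a matching that witnesses this, and let $p\ge0$ be the lowest price. If network buyer $i$ prefers slot $j$, then
$$w_i-P_j\ge U_{ij}\ge(1-\varepsilon\Gamma)(w_i-p).$$
Therefore
$$P_j\le p+3\varepsilon\Gamma. \tag{3}$$

There is one more buyer than there are slots. If $p<\theta_k$, every buyer has a positive best payoff and must be matched, which is impossible. So $p\ge\theta_k>0$, and all slots are sold.

Some slot therefore goes to a marginal buyer, and its price is at most $\theta_k$. Hence $p=\theta_k$. All network buyers then have positive best payoffs, so they hold all the other slots. By (3), Lemma 2 applies.

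By its first part, every inner slot costs more than $\theta_k$. The copies hold $2d-1$ of the $2d$ terminal slots, so some copy holds a slot of class $k\bmod d$. By the second part, every terminal slot of another class costs more than that slot, and hence more than $\theta_k$. ∎

### A.4 Proof of Theorem 1

Use the family $\{\mathcal D_k:0\le k<q^d\}$. The first assertion follows from the construction, since $\varepsilon\Gamma\le1/m$ and $d=O(\log m)$.

Fix a deterministic auction and an integer $T\ge1$. As a reference, run the auction on the market with the lowest level, and let $P(t)$ be the price path of its first $T$ rounds. Let $t_k$ be the first time, if there is one, at which $\min_jP_j(t)\le\theta_k$.

While all prices exceed $\theta_k$, the marginal buyers demand nothing, both in $\mathcal D_k$ and in the reference market. The other buyers are the same in the two markets. So the two runs coincide up to the first point at which some price is at most $\theta_k$.

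Suppose that on $\mathcal D_k$ the auction ends at an MCP $P^*$ within $T$ rounds. By Lemma 3 the lowest price in $P^*$ is $\theta_k$, so $t_k$ exists. Prices only fall, so $P^*\le P(t_k)$. Every cheapest slot at time $t_k$ thus has final price at most $\theta_k$. By Lemma 3, it is a terminal slot of class $k\bmod d$.

Within a round, the lowest price is the minimum of at most $m$ affine functions. So the reference path splits into at most $mT$ time intervals, on each of which one fixed slot is cheapest. The times $t_k$ are monotone in $k$, so the indices whose times fall in one interval are consecutive. If there are $b$ of them, at most $b/d+1$ are in the residue class required by that slot.

Summing over the intervals, the auction succeeds on at most $q^d/d+mT$ markets. For $T=\lfloor q^d/(md)\rfloor$, its success probability is at most $2/d$. Averaging gives the same bound for randomized auctions.

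Finally, $q=d2^d$ and $d=(\frac12-o(1))\log_2m$. Hence $\log_2T=(\frac14-o(1))\log_2^2m$. ∎

### A.5 Proof of Lemma 4 and Theorem 2

Let $P$ be an MCP of $\mathcal A_k$ with lowest price $p$, and fix a witnessing matching. There is one more buyer than there are slots, so some buyer is unmatched and has best payoff zero. Whether she is a marginal buyer or a network buyer, some class has all three of its prices at least $\theta_k$.

These three slots are sold, and at least one goes to a network buyer. Inequality (3) holds in this market too, so $p\ge\theta_k-3\varepsilon\Gamma>0$. Hence all slots are sold and exactly one buyer is unmatched.

Every class therefore sells a slot to a marginal buyer, at a price of at most $\theta_k$. The slots of a class are identical and all sold, so they have equal prices. Thus the highest terminal price is exactly $\theta_k$.

It follows that all network buyers have positive best payoffs and are matched. They hold all inner slots, since nobody else is eligible for them. By (3), every price is within $3\varepsilon\Gamma$ of $\theta_k$, so Lemma 2 applies.

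Each class has three slots and only two marginal buyers, so some copy holds one of its slots. If this class is not $k\bmod d$, the second part of Lemma 2 shows that it is strictly cheaper than class $k\bmod d$. This proves Lemma 4.

For Theorem 2, take $\mathcal A_0$ as the reference market. Let $t_k$ be the first time at which some terminal price is at least $\theta_k$. Before then, in both $\mathcal A_0$ and $\mathcal A_k$, each marginal buyer has a positive best payoff and prefers the cheapest slots of her class. So the runs coincide up to $t_k$.

Prices only rise. By Lemma 4, success on $\mathcal A_k$ requires that $t_k$ exists and that every most expensive terminal slot at time $t_k$ is in class $k\bmod d$. The count in A.4 now applies, with the highest terminal price in place of the lowest price. ∎

### A.6 Proof of Lemma 5

Suppose a run reaches prices $P$ at which buyer $i$ has a positive best payoff and prefers only good $j$. Take a small $\eta>0$. For every buyer $b$ with best payoff zero at $P$, raise each value $v_{b\ell}<P_\ell$ to $P_\ell-\eta$.

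The modified pairs have negative payoff at $P$ and at all earlier prices, both before and after the change. So the starting vector and all reports so far are unchanged, and the auction also reaches $P$ in the modified market. Its maximum MCP $P^\eta$ therefore satisfies $P^\eta\le P$.

Some buyer has best payoff zero at $P^\eta$, since otherwise all prices could be raised slightly. She also has best payoff zero at $P$, so her modified value for each good $\ell$ is at least $P_\ell-\eta$. Hence $P^\eta_\ell\ge P_\ell-\eta$ for all $\ell$.

For small enough $\eta$, buyer $i$ thus has a positive best payoff at $P^\eta$ and still prefers only $j$. A perfect matching at $P^\eta$ gives $j$ to $i$, and it survives a slight increase in the price of $j$. This contradicts the maximality of $P^\eta$. ∎

### A.7 Proof of Theorem 3

**Upper bound.** Initially every good is preferred by some buyer, and we check that this persists. A good in the chosen set $S$ keeps its buyers. A good outside $S$ has a buyer outside $N(S)$, since otherwise adding it to $S$ would increase the skewness. That buyer still prefers it at the end of the round.

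Thus each chosen set satisfies $1\le|N(S)|<|S|\le m$. There are $\binom m2$ such pairs $(|N(S)|,|S|)$. The pair determines the skewness, which strictly decreases, so no pair occurs twice.

**The adversary.** Consider valuations
$$v_{ij}=m-\sum_{a=2}^iD_{aj},\qquad D_{aj}\in(0,1].$$
All starting prices equal $m$. The adversary keeps an index $n_j$ for each good, initially $1$, and a threshold $\delta<1$, initially $0$. The entries $D_{aj}$ with $a\le n_j$ are *fixed* and are at most $\delta$. The remaining entries are *free*, and so are the pairs $(i,j)$ with $i>n_j$. A *completion* chooses the free entries in $(\delta,1]$.

Define the following functions of the prices, which depend only on fixed entries:
$$u_i=\max\Big\{0,\ \max_{j:\,n_j\ge i}(v_{ij}-P_j)\Big\},\qquad \phi_j=v_{n_j,j}-P_j-u_{n_j+1}\quad(n_j<m).$$
Let $\phi$ be the maximum of $\delta$ and all the $\phi_j$. Then
$$u_{a-1}-u_a\le\phi\qquad(2\le a\le m). \tag{4}$$
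This is clear if $u_{a-1}=0$. Otherwise let good $j$ attain $u_{a-1}$. If $n_j\ge a$, the difference is at most $D_{aj}\le\delta$. If $n_j=a-1$, it equals $\phi_j$.

By (4), every free pair $(i,j)$ satisfies
$$v_{ij}-P_j-u_i=\phi_j+\sum_{a=n_j+2}^i(u_{a-1}-u_a)-\sum_{a=n_j+1}^iD_{aj}\ \le\sum_{a=n_j+1}^i(\phi-D_{aj}). \tag{5}$$
So wherever $\phi$ is smaller than every free entry, no free pair is an edge, and the demand report depends only on the fixed entries.

**One round.** Between rounds we maintain the invariant that all completions have produced the same run and reports, and that $\phi=\delta$ at the current prices. It holds initially.

The auctioneer names a segment. Each $\phi_j$ is piecewise linear on it, with finitely many pieces. Choose $\delta'\in(\delta,1)$ that no $\phi_j$ takes at an endpoint of one of its pieces. Let $Z$ be the first point of the segment with $\phi=\delta'$, if there is one. By (5), all completions whose free entries are at least $\delta'$ give the same reports before $Z$.

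If there is no such point, or the round ends before it on these reports, replace $\delta$ by $\delta'$. The invariant is preserved.

Otherwise choose $j$ with $\phi_j(Z)=\delta'$, and put $i=n_j+1$. Fix $D_{ij}=\delta'$, and require all other free entries to exceed $\delta'$. At $Z$ the pair $(i,j)$ becomes an edge. By (5), every other free pair $(b,\ell)$ has payoff strictly below $u_b$. So the report at $Z$ is the same in all remaining completions.

By the choice of $\delta'$, the function $\phi_j$ is strictly increasing through $Z$. Just beyond $Z$, buyer $i$ would therefore have a positive best payoff and prefer only $j$. By Lemma 5, the round must end at $Z$.

Now increase $n_j$ to $i$ and replace $\delta$ by $\delta'$. The values $u_a(Z)$ do not change. If $i<m$, the new $\phi_j(Z)$ equals $u_i-u_{i+1}$, which is at most $\delta'$ by (4). So the invariant is preserved again.

**Counting.** The sum $\sum_jn_j$ starts at $m$ and grows by at most one per round. At the end of any round, every edge $(i,j)$ has $i\le n_j$. A perfect matching therefore requires
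$$\sum_jn_j\ge1+2+\dots+m=m+\binom m2.$$
So the auction cannot stop after fewer than $\binom m2$ rounds on the completions that the adversary maintains. ∎
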